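\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Sep}{\mathsf{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bmm}{\mathbf{m}}

\begin{document}

\title{\textbf{Tightness of converse bounds for private communication over
quantum-limited bosonic channels under separable operations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

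\begin{abstract}
Wilde, Tomamichel, and Berta proved that $n$ uses of a pure-loss channel with
transmissivity $\eta$ yield at most $-n\log(1-\eta)+C(\varepsilon)$ bits of
secret key at infidelity $\varepsilon$, for an explicit constant
$C(\varepsilon)$. We determine the optimal constant when the input energy is
unconstrained and the parties may apply separable operations, a class that is
larger than local operations and classical communication (LOCC). For fixed
$\eta$ and $\varepsilon$ in $(0,1)$, the largest numbers of secret bits and of
ebits both equal $-n\log(1-\eta)-\log(1-\varepsilon)$, up to a remainder that is
exponentially small in $n$. The same holds for the quantum-limited amplifier
with gain $1/\eta$. No converse argument valid for separable operations can
therefore improve this constant. For entanglement generation with $n\geq2$, we
also prove that the corresponding fidelity bound is never met exactly. Finally,
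for sufficiently weak thermal noise of mean photon number $N_B$, separable
operations achieve the relative entropy of entanglement bound on the capacities
of the loss and amplifier channels to within $O(N_B^2)$. Whether LOCC suffices
for these achievability results remains open.
\end{abstract}

\section{Introduction}

Photon loss limits the rate of quantum key distribution over an optical link,
however much energy the sender uses \cite{TGW14}. For a pure-loss channel with
transmissivity $\eta$, the limit is $-\log(1-\eta)$ bits per use
\cite{PGBL09,PLOB17}. This number is the capacity for both secret key and
entanglement when the parties are assisted by local operations and classical
communication (LOCC), and it is the usual benchmark for quantum repeaters.

An experiment uses the link a finite number $n$ of times and tolerates some
infidelity $\varepsilon$. Wilde, Tomamichel, and Berta (WTB) treated this setting
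by means of a meta-converse for private communication. They showed that the key
rate satisfies \cite[Theorem~24]{WTB17}
\begin{equation}
\hat{P}^{\leftrightarrow}(n,\varepsilon)\leq-\log(1-\eta)+\frac{C(\varepsilon)}{n},
\qquad C(\varepsilon)=\log6+2\log\frac{1+\varepsilon}{1-\varepsilon}.
\label{eq:WTB}
\end{equation}
There is no term of order $n^{-1/2}$ here, so the constant is the leading
finite-size correction. Mele, Barbarino, Giovannetti, and Fanizza later gave LOCC
protocols that come within $O(\log(2/\varepsilon))$ bits of $-n\log(1-\eta)$
\cite{MBGF25}. The form of \eqref{eq:WTB} is thus correct, and the remaining
question is the value of the constant.

Converse proofs rarely use the full structure of LOCC. The meta-converse needs
only that the parties' operations map separable states to separable states.
Operations with this property are called non-entangling. The thermal-loss channel
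with non-entangling assistance was recently analyzed in \cite{NE26}. For pure
loss, the optimal fidelity for a target of size $K$ was found there to be
\begin{equation}
\min\left\{1,\frac{(1-\eta)^{-n}}{K}\right\}.
\label{eq:NE}
\end{equation}
In particular, $C(\varepsilon)$ can be lowered to $-\log(1-\varepsilon)$.

The operations that attain \eqref{eq:NE} in \cite{NE26} perform a joint test on
both laboratories and then prepare an entangled state. LOCC protocols are much
more constrained. In particular, all of their Kraus operators are tensor
products, which is the defining property of a \emph{separable} channel
\cite{R97}. This property supports further converse arguments, based for example
on partial transposition or on Schmidt rank. It is natural to ask whether any
such argument can lower the constant again.

\paragraph{Summary of results.}
We show that none can. All of our results concern unconstrained input energy,
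and they apply equally to the amplifier channel with gain $1/\eta$.

Our main result is that separable channels attain \eqref{eq:NE} up to a factor
$1-2^{-cn}$, for all large $n$ and all $K$ (Theorem~\ref{thm:main}). With this
assistance, the optimal numbers of secret bits and of ebits at fixed
$\varepsilon$ are therefore both
\begin{equation}
-n\log(1-\eta)-\log(1-\varepsilon)-O(2^{-c'n}).
\end{equation}
In particular, the error can be made exponentially small at the capacity itself,
with no reduction in rate other than rounding $K$ to an integer.

The exponentially small loss is unavoidable for entanglement generation. For
$n\geq2$ and bounded rate, a Schmidt-rank argument improves the bound
$(1-\eta)^{-n}/K$ by a factor $1-2^{-\Gamma n}$ (Theorem~\ref{thm:strict}). This
converse applies to all adaptive LOCC protocols for entanglement generation.

We then consider thermal noise of mean photon number $N_B$. The upper bound of
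\cite{PLOB17}, which WTB proved to be a strong converse rate, exceeds the
coherent-information lower bound \cite{PGBL09} by $N_B\log(1/\eta)$. Improved
LOCC protocols are known \cite{MLG25,P26,BRCI26}, but we know of none that matches
the upper bound to first order in $N_B$. We show that separable channels do so.
Below an explicit noise threshold, they reduce the gap to at most
$(1-\eta)N_B^2/(\eta\ln2)$ (Theorem~\ref{thm:thermal}).

Separable channels are strictly more general than LOCC \cite{BDF99}, and we do
not claim that our constructions can be implemented by LOCC. What they show is
that a further improvement of these converses, at the orders just described, must
use a property of LOCC beyond the product form of its Kraus operators.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation, and
Section~\ref{sec:protocols} defines the protocols. Section~\ref{sec:general}
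gives general upper and lower bounds. We apply these to quantum-limited channels
in Section~\ref{sec:pure} and to thermal channels in Section~\ref{sec:thermal}.
Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base two, and $g(x)\equiv(x+1)\log(x+1)-x\log x$. For a vector
$\bmm$ of non-negative integers, $|\bmm|$ is the sum of its entries. We write
$\Phi_K$ for the projector onto $\ket{\Phi_K}\equiv K^{-1/2}\sum_{h=1}^K\ket{h}\ket{h}$.

\subsection{Bosonic channels}

Let $\theta(N)$ be the thermal state with mean photon number $N$. The
photon-number distribution of $\theta(N)^{\otimes n}$ is
\begin{equation}
p_N(\bmm)\equiv\frac{1}{(N+1)^n}\left(\frac{N}{N+1}\right)^{|\bmm|}.
\end{equation}
Throughout the paper, $\eta\in(0,1)$ is fixed, and
\begin{equation}
\lambda\equiv1-\eta,\qquad G\equiv1/\eta .
\end{equation}
The loss and amplifier channels map an input mode $\hat{a}_{\rm in}$ to
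\begin{equation}
\sqrt{\eta}\,\hat{a}_{\rm in}+\sqrt{\lambda}\,\hat{v}
\qquad\text{and}\qquad
\sqrt{G}\,\hat{a}_{\rm in}+\sqrt{G-1}\,\hat{v}^{\dag},
\label{eq:channels}
\end{equation}
respectively, where the environment mode $\hat{v}$ is in the state $\theta(N_B)$.
We let $\mathcal{N}_{\eta,N_B}$ denote either one. The case $N_B=0$ gives the
pure-loss channel and the quantum-limited amplifier. For both channels, the
relative entropy of entanglement bound of \cite{PLOB17,WTB17} is
\begin{equation}
E(\eta,N_B)\equiv-\log(\lambda\eta^{N_B})-g(N_B).
\end{equation}

\subsection{Separable channels and separable operators}

A bipartite channel is \emph{separable} if it has the form
\begin{equation}
\rho\mapsto\int d\mu(x)\,(C_x\otimes D_x)\rho(C_x\otimes D_x)^{\dag}.
\end{equation}
We allow integrals in order to include continuous-variable teleportation. Trace
preservation is always required, so there is no postselection.

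Suppose that each party holds finitely many modes and possibly a
finite-dimensional register. For a bounded operator $S$, let $S_L$ be its
compression to the subspace with at most $L$ photons in each mode.

\begin{definition}
The cone $\Sep$ consists of the bounded operators $S$ such that, for every $L$,
$S_L$ is a finite sum of tensor products of positive semi-definite operators of
the two parties.
\end{definition}

This cone is closed under sums and tensor products. Since the finite-dimensional
separable cone is closed, $\Sep$ is also closed under weak limits and weak
integrals whenever the result is bounded. Finally, it is invariant under local
unitaries $U$, because $USU^{\dag}$ is the weak limit of the operators
$US_LU^{\dag}\in\Sep$.

\subsection{Private states and the privacy test}

A private state with $K$ key values is a state
$\gamma=U(\Phi_K\otimes\omega)U^{\dag}$. Here $\omega$ is a state of two shield
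systems, and $U$ is a unitary on the shields controlled by the two key values
\cite{HHHO09}. The associated privacy test is the projector
$\Pi_\gamma\equiv U(\Phi_K\otimes I)U^{\dag}$. With $F$ denoting the squared
fidelity, it satisfies
\begin{equation}
\Tr\{\Pi_\gamma\rho\}\geq F(\rho,\gamma),\qquad
\Tr\{\Pi_\gamma\sigma\}\leq1/K
\label{eq:privacy}
\end{equation}
for every state $\rho$ and every separable state $\sigma$
\cite[Lemmas~9 and~10]{WTB17}. The second inequality is due to \cite{HHHO09}.
Neither inequality restricts the dimension of the shields.

\section{Secret-key agreement assisted by separable channels}
\label{sec:protocols}

An $(n,K)$ protocol starts with no shared state. It uses
$\mathcal{N}_{\eta,N_B}$ from Alice to Bob $n$ times, with arbitrary separable
channels before, between, and after the uses. There is no constraint on the input
energy. The target of a \emph{key protocol} is a private state with $K$ key
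values, and the target of an \emph{entanglement protocol} is $\Phi_K$. This is the
bipartite formulation of \cite{WTB17}, with separable channels in place of LOCC.

Let $F_P(n,K)$ and $F_Q(n,K)$ be the suprema of the fidelity with the target over
key protocols and over entanglement protocols. Since $\Phi_K$ is a private state,
$F_Q\leq F_P$. Let $\hat{P}^{\sep}(n,\varepsilon)$ and
$\hat{Q}^{\sep}(n,\varepsilon)$ be the largest values of $\frac1n\log K$ for which
a protocol of the respective kind has fidelity at least $1-\varepsilon$. The
capacities $P_{\sep}$ and $Q_{\sep}$ are the suprema of the rates achievable with
fidelity tending to one. Each of these quantities is at least as large as its
LOCC counterpart.

\section{General bounds}
\label{sec:general}

\subsection{The noise mode}

Let $A$ and $B$ be modes with annihilation operators $\hat a$ and $\hat b$. For
the loss channel, Alice holds $A$ and Bob holds $B$. For the amplifier, Alice holds
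$B$ and Bob holds $A$. The operators
\begin{equation}
\hat{e}\equiv\frac{\hat{b}-\sqrt{\eta}\,\hat{a}^{\dag}}{\sqrt{\lambda}},\qquad
\hat{f}\equiv\frac{\hat{a}-\sqrt{\eta}\,\hat{b}^{\dag}}{\sqrt{\lambda}}
\end{equation}
describe two independent modes, and
\begin{equation}
\hat{e}^{\dag}\hat{e}-\hat{f}^{\dag}\hat{f}=\hat{b}^{\dag}\hat{b}-\hat{a}^{\dag}\hat{a}.
\label{eq:difference}
\end{equation}
We call $e$ the \emph{noise mode}. The joint vacuum of $e$ and $f$ is
$\sqrt{\lambda}\sum_j\eta^{j/2}\ket{j,j}_{AB}$. Applying powers of
$\hat b^{\dag}=(\hat e^{\dag}+\sqrt\eta\hat f)/\sqrt\lambda$ to it, and
symmetrically powers of $\hat a^{\dag}$, gives
\begin{align}
\ket{k,0}_{ef}&=\sum_{j\geq0}\sqrt{\lambda^{k+1}\eta^j\tbinom{j+k}{k}}\,\ket{j,j+k}_{AB},
\label{eq:k0}\\
\ket{0,l}_{ef}&=\sum_{j\geq0}\sqrt{\lambda^{l+1}\eta^j\tbinom{j+l}{l}}\,\ket{j+l,j}_{AB}.
\label{eq:0l}
\end{align}
In the product state $\theta(N)_A\otimes\theta(N)_B$, the noise mode is thermal
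with mean photon number
\begin{equation}
\big(N+\eta(N+1)\big)/\lambda.
\label{eq:product-mean}
\end{equation}

Now take $n$ pairs of modes. For a bounded function $u$ of $\bmm$, define
\begin{equation}
[u]\equiv\sum_{\bmm}u(\bmm)\proj{\bmm}_e\otimes I_f,\qquad
W_n\equiv\proj{\mathbf{0}}_e\otimes I_f .
\end{equation}
A displacement of the $f$ modes is a local unitary:
$D_f(z)=D_A(z/\sqrt{\lambda})\otimes D_B(\sqrt{\eta/\lambda}\,\bar z)$. We define
\begin{equation}
\mathcal{T}(S)\equiv\int_{\mathbb{C}^n}\frac{d^{2n}z}{\pi^n}\,D_f(z)SD_f(z)^{\dag}
=\Tr_f\{S\}\otimes I_f .
\label{eq:twirl}
\end{equation}
The second equality is the standard averaging identity for trace-class $S$. By
monotone convergence, it extends to countable sums of positive trace-class
operators for which either side is bounded. This covers every use below.

We need three properties of $\mathcal{T}$. First, it preserves $\Sep$. Second, a
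change of variables in \eqref{eq:twirl} gives
\begin{equation}
\mathcal{T}(X_A\otimes I_B)=\lambda^n\Tr\{X_A\}\,I.
\label{eq:twirl-local}
\end{equation}
Third, suppose that $S$ commutes with the photon-number difference of each pair,
as it does when it is diagonal in the number basis of $AB$. Then $\Tr_f\{S\}$ is
diagonal by \eqref{eq:difference}. Hence $\mathcal{T}(S)=[u]$ for some $u$, with
$u(\mathbf{0})=\Tr\{W_nS\}$ and $\sum_{\bmm}u(\bmm)=\Tr\{S\}$.

\subsection{A general converse bound}

The following form of the meta-converse combines the privacy test with
continuous-variable teleportation \cite{BK98} at non-unit gain. The use of the
latter to simulate Gaussian channels exactly is known; see \cite{LMGA17}.

\begin{proposition}
\label{prop:converse}
For every $(n,K)$ protocol there is an operator $T=T_e\otimes I_f$ on $A^nB^n$,
with $0\leq T\leq I$, such that $t(\bmm)\equiv\langle\bmm|T_e|\bmm\rangle$ and the
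fidelity $F$ of the protocol satisfy
\begin{equation}
F\leq\sum_{\bmm}p_{N_B}(\bmm)\,t(\bmm),\qquad
\lambda^n\sum_{\bmm}\eta^{|\bmm|}\,t(\bmm)\leq\frac1K.
\label{eq:converse}
\end{equation}
For an entanglement protocol, $T$ is an integral of operators $\proj{\chi}$ in
which each vector $\ket\chi$ has Schmidt rank at most $K$.
\end{proposition}

\begin{proof}
Replace the $i$th channel use by a teleportation through the $i$th pair. For the
loss channel, Alice measures the normal operator $\hat a_{\rm in}-\hat a^{\dag}$,
and Bob displaces his mode by $\sqrt\eta$ times the outcome. The output mode is
\begin{equation}
\hat b+\sqrt\eta\,(\hat a_{\rm in}-\hat a^{\dag})=\sqrt\eta\,\hat a_{\rm in}+\sqrt\lambda\,\hat e.
\end{equation}
For the amplifier, the same procedure with gain $\sqrt G$ gives
\begin{equation}
\hat a+\sqrt G\,(\hat a_{\rm in}-\hat b^{\dag})=\sqrt G\,\hat a_{\rm in}-\sqrt{G-1}\,\hat e^{\dag}.
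\end{equation}
In each case, the teleportation is the same channel as discarding $f$ and applying
\eqref{eq:channels} with $\hat v=\pm\hat e$.

The whole protocol thus becomes a separable channel $\Lambda$ on $A^nB^n$ whose
output depends only on the state of the noise modes. When that state is
$\theta(N_B)^{\otimes n}$, the output is that of the original protocol. Set
$T\equiv\Lambda^{\dag}(\Pi_\gamma)$, where $\gamma$ is the target. The first
inequality in \eqref{eq:privacy} gives the first one in \eqref{eq:converse}. For
the second, apply $\Lambda$ to the vacuum of $A^nB^n$. The output is separable,
and by \eqref{eq:product-mean} the noise modes have the distribution
$p_{\eta/\lambda}(\bmm)=\lambda^n\eta^{|\bmm|}$. For an entanglement protocol, the
vectors in the last claim are $(C_x\otimes D_x)^{\dag}\ket{\Phi_K}$, where the
$C_x\otimes D_x$ are the Kraus operators of $\Lambda$.
\end{proof}

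\subsection{A general lower bound}

\begin{definition}
A triple $(\chi,X,Y)$ is \emph{admissible} if
\begin{equation}
\ket{\chi}=\sum_i\sqrt{x_iy_i}\,\ket{\bj_i}_A\ket{\bk_i}_B,\qquad
X=\sum_ix_i\proj{\bj_i}_A,\qquad Y=\sum_iy_i\proj{\bk_i}_B,
\end{equation}
where the number states $\ket{\bj_i}$ are distinct, the number states
$\ket{\bk_i}$ are distinct, $x_i\geq0$, $\sum_ix_i<\infty$, and $0\leq y_i\leq1$.
\end{definition}

The vector $\chi$ fixes only the products $x_iy_i$. Both of our constructions come
from choosing the two factors well. The next lemma is a filtered version of the
familiar separable decomposition of isotropic states \cite{HH99}, and it is close
to the computation of the robustness of a pure state in \cite{VT99}.

\begin{lemma}
\label{lem:gauss}
Let $\hat A$ and $\hat B$ be $K$-dimensional registers held with $A$ and $B$. If
$(\chi,X,Y)$ is admissible, then
\begin{equation}
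\proj{\chi}\otimes\Phi_K+K^{-1}X\otimes Y\otimes I_{\hat A\hat B}\in\Sep.
\label{eq:gauss}
\end{equation}
\end{lemma}

\begin{proof}
By taking weak limits, we may assume that there are finitely many indices $i$. Let
$\zeta_{ih}$ be independent standard complex Gaussian variables, and put
\begin{equation}
\ket{u}=\sum_{i,h}\sqrt{x_i}\,\zeta_{ih}\ket{\bj_i}_A\ket{h}_{\hat A},\qquad
\ket{v}=\sum_{i,h}\sqrt{y_i}\,\bar\zeta_{ih}\ket{\bk_i}_B\ket{h}_{\hat B}.
\end{equation}
The identity $\mathbb{E}\{\zeta_p\bar\zeta_q\bar\zeta_r\zeta_s\}
=\delta_{pq}\delta_{rs}+\delta_{pr}\delta_{qs}$ shows that the operator in
\eqref{eq:gauss} equals $K^{-1}\mathbb{E}\{\proj{u}\otimes\proj{v}\}$.
\end{proof}

We now use the correspondence between separable operators and separable maps
\cite{CDKL01}.

\begin{proposition}
\label{prop:lower}
Given finitely many admissible triples $(\chi_\alpha,X_\alpha,Y_\alpha)$ on $n$
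pairs of modes, let
\begin{equation}
T\equiv\sum_\alpha\mathcal{T}(\proj{\chi_\alpha}),\qquad
V\equiv\sum_\alpha\mathcal{T}(X_\alpha\otimes Y_\alpha).
\end{equation}
Suppose that $T=[t]$ for some function $t$, and that $Z>0$ is a number with
\begin{equation}
Z\,I-T-KV\in\Sep.
\label{eq:completion}
\end{equation}
Then $F_Q(n,K)\geq Z^{-1}\sum_{\bmm}p_{N_B}(\bmm)\,t(\bmm)$.
\end{proposition}

\begin{proof}
The operator $V$ is bounded by \eqref{eq:twirl-local}. By Lemma~\ref{lem:gauss},
$J\equiv T\otimes\Phi_K+K^{-1}V\otimes I$ lies in $\Sep$. Fix a cutoff $L$ and write
$J_L/Z=\sum_x\proj{u_x}\otimes\proj{v_x}$ as a finite sum. Expand
$\ket{u_x}=\sum_h\ket{u_{xh}}_A\ket{h}_{\hat A}$, let
$C_x\equiv\sum_h|h\rangle\langle u_{xh}|$, and define $D_x$ from $\ket{v_x}$ in the
same way. Then
\begin{align}
\sum_xC_x^{\dag}C_x\otimes D_x^{\dag}D_x&=\Tr_{\hat A\hat B}\{J_L\}/Z=(T+KV)_L/Z,\\
\sum_x(C_x\otimes D_x)^{\dag}\Phi_K(C_x\otimes D_x)
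&=\langle\Phi_K|J_L|\Phi_K\rangle/Z\geq T_L/Z.
\end{align}
By \eqref{eq:completion}, the operator $I_L-(T+KV)_L/Z$ is a finite sum of terms
$\proj{\varphi}\otimes\proj{\varphi'}$. For each term, add the Kraus operator
$|1\rangle\langle\varphi|\otimes|1\rangle\langle\varphi'|$. The result is a
trace-preserving separable channel on the truncated space. Each party first checks
the cutoff locally and resets their modes to the vacuum if the check fails. On any
input state $\rho$, the fidelity with $\Phi_K$ is then at least
$\Tr\{T_L\rho\}/Z$, which tends to $\Tr\{T\rho\}/Z$ as $L\rightarrow\infty$.

To obtain $\rho$, Alice sends through each channel use one mode of a two-mode
squeezed vacuum with mean photon number $N_S$. For the loss and amplifier channels,
respectively, the noise mode of the shared pair is
\begin{equation}
\hat e=\hat v+\sqrt{\eta/\lambda}\,(\hat a_{\rm in}-\hat a^{\dag}),\qquad
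\hat e=-\hat v+(\hat b-\hat a_{\rm in}^{\dag})/\sqrt\lambda .
\end{equation}
It is thermal, with mean photon number $N_B+\eta\xi/\lambda$ or $N_B+\xi/\lambda$,
where $\xi=(\sqrt{N_S+1}-\sqrt{N_S})^2$. As $N_S\rightarrow\infty$ we have
$\xi\rightarrow0$, and so $\Tr\{T\rho\}\rightarrow\sum_{\bmm}p_{N_B}(\bmm)t(\bmm)$.
\end{proof}

\subsection{Separable functions of the noise mode}

Condition \eqref{eq:completion} asks for separability, which is stronger than
positivity. The following lemma supplies the tools for verifying it.

\begin{lemma}
\label{lem:sep}
The following operators lie in $\Sep$:
\begin{enumerate}
\item[(i)] $[1_{m\geq s}]$ on one pair of modes, for every integer $s\geq0$;
\item[(ii)] $[u]+\lambda^n\Vert u\Vert_1I$ on $n$ pairs, for every summable $u\geq0$;
\item[(iii)] $I-W_n$, for every $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The projector $S\equiv\sum_j\proj{j,j+s}_{AB}$ lies in $\Sep$. By
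\eqref{eq:difference}, it also equals $\sum_l\proj{l+s,l}_{ef}$. Therefore
$\mathcal{T}(S)=[1_{m\geq s}]$.

(ii) Fix $\bk$ and let $\ket\chi=\ket{\bk,\mathbf{0}}_{ef}$. Let $X$ be its marginal
on $A$, and let $Y$ be the support projector of its marginal on $B$. This triple is
admissible by \eqref{eq:k0}. Apply Lemma~\ref{lem:gauss} with $K=1$, add
$X\otimes(I-Y)$, and apply $\mathcal{T}$. By \eqref{eq:twirl-local}, we obtain
$[1_{\bmm=\bk}]+\lambda^nI\in\Sep$. Now sum over $\bk$ with weights $u(\bk)$.

(iii) By (i) and (ii), the operators
\begin{equation}
O_0\equiv\frac{W_1+\lambda I}{1+\lambda},\qquad O_1\equiv\frac{I-W_1}{1+\lambda}
\end{equation}
lie in $\Sep$. They satisfy $I=O_0+O_1$ and $W_1=O_0-\lambda O_1$. Hence
\begin{equation}
I-W_n=\sum_{o\in\{0,1\}^n}\left(1-(-\lambda)^{|o|}\right)O_{o_1}\otimes\cdots\otimes O_{o_n},
\end{equation}
and every coefficient is non-negative.
\end{proof}

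\section{Pure-loss and quantum-limited amplifier channels}
\label{sec:pure}

In this section $N_B=0$.

\subsection{The optimal constant}

\begin{theorem}
\label{thm:main}
For every $\eta\in(0,1)$, there are $c>0$ and $n_0$ such that the channel
$\mathcal{N}_{\eta,0}$, assisted by separable channels, satisfies
\begin{equation}
(1-2^{-cn})\min\left\{1,\frac{\lambda^{-n}}{K}\right\}
\leq F_Q(n,K)\leq F_P(n,K)\leq\min\left\{1,\frac{\lambda^{-n}}{K}\right\}
\end{equation}
for all $n\geq n_0$ and all $K\geq1$.
\end{theorem}

The new part is the lower bound. The upper bound is an argument of max-relative
entropy type, in the spirit of \cite{CM17}, and for pure loss it appears in
\cite{NE26}.

Let us first explain the construction. We take $\chi$ to be the vacuum of the $e$
and $f$ modes, so that $T=W_n$. The obvious choice $Y=I$ gives $V=\lambda^nI$ and
$Z=1+K\lambda^n$. This guarantees only fidelity $1/2$ at $K=\lambda^{-n}$, because
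$T$ and $KV$ add up on the support of $W_n$. We instead make $Y$ small on
unusually low photon numbers. This hardly changes $\Tr\{X\}$, but it removes almost
all of $V$ from the support of $W_n$. We make the change on a small fraction of the
modes only. The remaining modes then make it possible to verify
\eqref{eq:completion}.

\medskip
\begin{proof}
By Proposition~\ref{prop:converse}, every protocol has
$F\leq t(\mathbf{0})\leq\lambda^{-n}/K$, which proves the upper bound. For the lower
bound, assume first that $\kappa\equiv K\lambda^n\leq1$.

\emph{Choice of the triple.} Divide the pairs into a first block of size $s$ and a
second block of size $n-s$. Let $\pi\equiv\theta(\eta/\lambda)$, and set
\begin{equation}
M\equiv\frac{s}{2}\left(\frac{\eta^2}{\lambda}+\frac{\eta}{\lambda}\right).
\end{equation}
By the Chernoff bound for sums of $s$ geometric random variables, there is $c_1>0$,
depending only on $\eta$, such that $\delta\equiv2^{-c_1s}$ satisfies
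\begin{equation}
\sum_{|\bj|<M}p_{\eta/\lambda}(\bj)\leq\delta^2,\qquad
\sum_{|\bj|\geq M}p_{\eta^2/\lambda}(\bj)\leq\delta^2.
\label{eq:tails}
\end{equation}
On $s$ modes, let $\Pi_<$ project onto total photon number less than $M$, and let
$\Pi_\geq\equiv I-\Pi_<$. Define
\begin{equation}
X\equiv(\delta^{-1}\Pi_<+\Pi_\geq)\,\pi^{\otimes s},\qquad
Y\equiv\delta\,\Pi_<+\Pi_\geq,\qquad\tau\equiv\Tr\{X\}.
\end{equation}
Then $1\leq\tau\leq1+\delta$ by \eqref{eq:tails}. By \eqref{eq:k0}, the triple
$(\ket{\mathbf{0},\mathbf{0}}_{ef},\,X\otimes\pi^{\otimes(n-s)},\,Y\otimes I)$ is
admissible. On the first block, define
\begin{equation}
R\equiv\lambda^{-s}\,\mathcal{T}(X\otimes Y),\qquad
\bar R\equiv\lambda^{-s}\,\mathcal{T}(X\otimes(I-Y)).
\end{equation}
Both operators lie in $\Sep$, and both have the form $[u]$ with $u\geq0$. By
\eqref{eq:twirl-local}, $R+\bar R=\tau I$. The operators of
Proposition~\ref{prop:lower} are
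\begin{equation}
T=W_n,\qquad KV=\kappa\,R\otimes I.
\end{equation}

\emph{The value of $R$ on the vacuum.} Let
$\nu\equiv\lambda^{-s}\Tr\{W_s(X\otimes Y)\}$, so that $RW_s=\nu W_s$. For a single
pair, \eqref{eq:0l} gives
\begin{equation}
\lambda^{-1}\Tr\{W_1(\pi\otimes\proj{j})\}
=\sum_{l\geq0}\eta^{j+l}\lambda^{l+1}\eta^j\binom{j+l}{l}
=\frac{\lambda\,\eta^{2j}}{(1-\eta\lambda)^{j+1}}
=p_{\eta^2/\lambda}(j),
\label{eq:geometric}
\end{equation}
where the last step uses $1-\eta\lambda=\lambda+\eta^2$. We also have
\begin{equation}
X\otimes Y\leq(X-\pi^{\otimes s})\otimes I+\delta\,\pi^{\otimes s}\otimes I
+\pi^{\otimes s}\otimes\Pi_\geq .
\end{equation}
Use \eqref{eq:twirl-local} for the first two terms, and \eqref{eq:geometric} and
\eqref{eq:tails} for the third. This yields
\begin{equation}
\nu\leq(\tau-1)+\delta+\delta^2\leq3\delta.
\end{equation}
We take $s$ large enough that $\nu\leq1$.

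\emph{Completion to a channel.} Define $u$ by $[u]\equiv\bar R-(1-\nu)W_s$. We have
$u(\mathbf{0})=(\tau-\nu)-(1-\nu)\geq0$, and so $u\geq0$ everywhere. Moreover,
\begin{equation}
\Vert u\Vert_1\leq\lambda^{-s}\Tr\{X\}\Tr\{I-Y\}\leq\lambda^{-s}\,2^{M+s+1},
\end{equation}
because $\tau\leq2$ and the rank of $\Pi_<$ is at most $2^{M+s}$. Set
\begin{equation}
\beta\equiv\lambda^{n-s}\,2^{M+s+1},\qquad Z\equiv\tau+\nu+\beta.
\end{equation}
Expanding with $R+\bar R=\tau I$ and $W_n=W_s\otimes W_{n-s}$ verifies the identity
\begin{align}
Z\,I-W_n-\kappa\,R\otimes I
&=(1-\kappa)\,R\otimes I+\bar R\otimes(I-W_{n-s})+\nu\,(I-W_n)\nonumber\\
&\qquad+\big([u]\otimes W_{n-s}+\beta I\big).
\end{align}
The first term on the right lies in $\Sep$ because $\kappa\leq1$. The second and
third lie in $\Sep$ by Lemma~\ref{lem:sep}(iii). The last does so by
Lemma~\ref{lem:sep}(ii), applied to all $n$ pairs, since
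$\beta\geq\lambda^n\Vert u\Vert_1$. Proposition~\ref{prop:lower} now gives
\begin{equation}
F_Q(n,K)\geq\frac{1}{1+4\delta+\beta}.
\end{equation}
Choose $s=\lfloor c_2n\rfloor$, with $c_2>0$ small enough that $\beta$ decays
exponentially in $n$. This is possible because $M$ is proportional to $s$. Since
$\delta$ also decays exponentially, the claim follows for $K\leq\lambda^{-n}$.

\emph{Larger targets.} If $K>\lambda^{-n}$, run the protocol for
$K'\equiv\lfloor\lambda^{-n}\rfloor$ and embed the output registers in
$\mathbb{C}^K$. This multiplies the fidelity by
$K'/K\geq(1-\lambda^n)\lambda^{-n}/K$. Decreasing $c$ if necessary completes the
proof.
\end{proof}

\begin{corollary}
\label{cor:rates}
For the channel $\mathcal{N}_{\eta,0}$ and fixed $\varepsilon\in(0,1)$, both
$\hat P^{\sep}(n,\varepsilon)$ and $\hat Q^{\sep}(n,\varepsilon)$ equal
\begin{equation}
-\log(1-\eta)+\frac1n\log\frac{1}{1-\varepsilon}-O(2^{-c'n}),
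\end{equation}
where $c'>0$ depends only on $\eta$.
\end{corollary}

\begin{proof}
The upper bound in Theorem~\ref{thm:main} requires
$K\leq\lambda^{-n}/(1-\varepsilon)$. For large $n$, the lower bound is strictly
greater than $1-\varepsilon$ at
$K=\lfloor(1-2^{1-cn})\lambda^{-n}/(1-\varepsilon)\rfloor$, so some protocol
achieves this value of $K$.
\end{proof}

\subsection{A strict improvement of the converse for entanglement generation}

We next show that the factor $1-2^{-cn}$ in Theorem~\ref{thm:main} cannot be
removed. The proof uses the Schmidt-rank inequality of \cite{TH00} on a subspace
with fixed photon numbers.

\begin{theorem}
\label{thm:strict}
For every $\eta\in(0,1)$ and $r>0$, there is $\Gamma<\infty$ such that the channel
$\mathcal{N}_{\eta,0}$ satisfies
\begin{equation}
F_Q(n,K)\leq(1-2^{-\Gamma n})\,\frac{\lambda^{-n}}{K}
\end{equation}
for all $n\geq2$ and $K\leq2^{rn}$.
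\end{theorem}

\begin{proof}
Take $T$ and $t$ from Proposition~\ref{prop:converse}, and define
\begin{equation}
q\equiv K\lambda^nt(\mathbf{0}),\qquad
H(z)\equiv\sum_{\bmm\neq\mathbf{0}}z^{|\bmm|}\,t(\bmm).
\end{equation}
Then $F\leq q\lambda^{-n}/K$ and $1-q\geq\lambda^nH(\eta)$. We may assume that
$q\geq1/2$, and it suffices to prove $H(\eta)\geq2^{-O(n)}$.

Let $M\equiv\lceil2^{2r+1}\rceil(n-1)$. The number of vectors $\bj$ with $|\bj|=M$ is
\begin{equation}
\binom{M+n-1}{n-1}\geq\left(\frac{M}{n-1}\right)^{n-1}\geq2^{rn+1}\geq2K.
\end{equation}
Choose a set $\mathcal{J}$ of $2K$ of them, and let
\begin{equation}
\ket{\phi}\equiv\sum_{\bj\in\mathcal{J}}\ket{\bj,\bj}_{AB},\qquad
\Pi\equiv\sum_{\bj,\bk\in\mathcal{J}}\proj{\bj,\bk}_{AB}.
\end{equation}
A matrix $S$ of rank at most $K$ satisfies $|\Tr S|^2\leq K\Tr\{S^{\dag}S\}$. Hence
$|\langle\phi|\chi\rangle|^2\leq K\langle\chi|\Pi|\chi\rangle$ for every $\ket\chi$
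of Schmidt rank at most $K$, and so
\begin{equation}
\langle\phi|T|\phi\rangle\leq K\Tr\{T\Pi\}.
\label{eq:schmidt}
\end{equation}

Both $\proj\phi$ and $\Pi$ have diagonal marginals on the noise modes. By
\eqref{eq:0l}, the only vector $\ket{\mathbf{0},\mathbf{l}}_{ef}$ that overlaps
their supports is the one with $\mathbf{l}=\mathbf{0}$. It follows that
\begin{equation}
\langle\phi|W_n|\phi\rangle=4K^2\lambda^n\eta^M,\qquad
\Tr\{W_n\Pi\}=2K\lambda^n\eta^M.
\end{equation}
Furthermore, $\Pi\leq4^{n+M}\theta(1)^{\otimes2n}$. By \eqref{eq:product-mean}, the
weight of $\bmm$ in the noise marginal of $\Pi$ is thus at most
$4^{n+M}x^{|\bmm|}$, where $x\equiv(1+2\eta)/(2+\eta)$ lies in $(\eta,1)$.
Substituting these facts into \eqref{eq:schmidt} and dividing by $K$ gives
\begin{equation}
4q\,\eta^M\leq2q\,\eta^M+4^{n+M}H(x).
\end{equation}
Therefore $H(x)\geq\eta^M4^{-n-M}$.

Finally, let $y\equiv\sqrt x$, and choose $a\in(0,1)$ with $x=\eta^ay^{1-a}$.
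H\"older's inequality and $t\leq1$ give
\begin{equation}
H(x)\leq H(\eta)^aH(y)^{1-a}\leq H(\eta)^a(1-y)^{-n}.
\end{equation}
Thus $H(\eta)\geq[\eta^M4^{-n-M}(1-y)^n]^{1/a}$, which suffices because $M=O(n)$.
\end{proof}

For example, take $\eta=1/2$ and $K=2^n$. Non-entangling operations can make the
error arbitrarily small at each fixed $n$, by \eqref{eq:NE}. With separable
channels, the infimum of the error for entanglement generation is
$2^{-\Theta(n)}$, by Theorems~\ref{thm:main} and~\ref{thm:strict}.

\section{Thermal loss and amplifier channels}
\label{sec:thermal}

For $N_B>0$, define
\begin{equation}
R_{\sep}(\eta,N_B)\equiv-\log[\lambda(N_B+1)]-N_B\log\left(1+\frac{\eta}{N_B}\right).
\end{equation}
For comparison, the coherent-information lower bound and the upper bound can be
written as
\begin{align}
-\log\lambda-g(N_B)&=-\log[\lambda(N_B+1)]-N_B\log\left(1+\frac{1}{N_B}\right),\\
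E(\eta,N_B)&=-\log[\lambda(N_B+1)]-N_B\log\left(\eta+\frac{\eta}{N_B}\right).
\end{align}
Fix an integer $\ell\geq1$ with $(2\ell+1)\lambda^\ell\leq1/2$. We say that a mean
photon number $N>0$ is \emph{weak} if
\begin{equation}
2g(N)+\ell N\log(1/\lambda)<1/\ell.
\label{eq:weak}
\end{equation}
For every $\eta$, all sufficiently small $N$ are weak.

\begin{theorem}
\label{thm:thermal}
If $N_B$ is weak, then
\begin{equation}
R_{\sep}(\eta,N_B)\leq Q_{\sep}(\mathcal{N}_{\eta,N_B})
\leq P_{\sep}(\mathcal{N}_{\eta,N_B})\leq E(\eta,N_B).
\end{equation}
The two ends differ by
\begin{equation}
N_B\log\left(1+\frac{(1-\eta)N_B}{\eta(N_B+1)}\right)\leq\frac{1-\eta}{\eta\ln2}\,N_B^2.
\label{eq:gap}
\end{equation}
\end{theorem}

For instance, $\eta=1/2$ and $N_B=0.005$ satisfy \eqref{eq:weak} with $\ell=5$. The
coherent-information bound is $5\times10^{-3}$ bits below $E$, whereas
\eqref{eq:gap} is less than $4\times10^{-5}$ bits.

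The proof needs the following extension of Lemma~\ref{lem:sep}(iii), which we prove
in Appendix~\ref{app:threshold}.

\begin{lemma}
\label{lem:threshold}
Let $N$ be weak, let $n$ range over the multiples of $\ell$, and put
$m\equiv\lfloor nN\rfloor$. There is a sequence $\beta_n\rightarrow0$ such that
$(1+\beta_n)I-[1_{|\bmm|\leq m}]\in\Sep$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:thermal}]
The relative entropy of the one-mode distribution $p_{N_B}$ with respect to
$p_{\eta/\lambda}$ equals $E\equiv E(\eta,N_B)$. For every $\delta>0$,
Proposition~\ref{prop:converse} and the law of large numbers therefore give
$F\leq o(1)+2^{n(E+\delta)}/K$. This proves the upper bound.

For the lower bound, fix a weak $N>N_B$, and take $n$ and $m$ as in
Lemma~\ref{lem:threshold}. Restricting to multiples of $\ell$ does not affect the
rate. For each $\bk$ with $k\equiv|\bk|\leq m$, let
$\ket{\chi_{\bk}}\equiv\ket{\bk,\mathbf{0}}_{ef}$ and
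\begin{align}
X_k&\equiv\sum_{\bj}\lambda^{n+k}\eta^{|\bj|}\binom{|\bj|+k}{k}\proj{\bj}_A,\\
Y_{\bk}&\equiv\sum_{\bj}\binom{|\bj|+k}{k}^{-1}\prod_{i=1}^n\binom{j_i+k_i}{k_i}\,
\proj{\bj+\bk}_B .
\end{align}
Vandermonde's identity shows that $\sum_{|\bk|=k}Y_{\bk}$ is the projector
$\Pi_{\geq k}$ onto total photon number at least $k$. In particular $Y_{\bk}\leq I$,
and by \eqref{eq:k0} the triples $(\chi_{\bk},X_k,Y_{\bk})$ are admissible. The
point of this choice is that $X_k$ depends on $\bk$ only through $k$. The operators
of Proposition~\ref{prop:lower} are
\begin{equation}
T=[1_{|\bmm|\leq m}],\qquad V=\sum_{k\leq m}\mathcal{T}(X_k\otimes\Pi_{\geq k}).
\end{equation}
Let $w\equiv\lambda^n\sum_{k\leq m}\Tr\{X_k\}$. By \eqref{eq:twirl-local},
\begin{equation}
wI-V=\sum_{k\leq m}\mathcal{T}\big(X_k\otimes(I-\Pi_{\geq k})\big)\in\Sep.
\end{equation}
Together with Lemma~\ref{lem:threshold}, this verifies \eqref{eq:completion} with
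$Z=1+\beta_n+Kw$. Hence
\begin{equation}
F_Q(n,K)\geq\frac{\sum_{|\bmm|\leq m}p_{N_B}(\bmm)}{1+\beta_n+Kw}.
\label{eq:thermal-fid}
\end{equation}
The numerator tends to one because $N>N_B$.

It remains to estimate $w$. For $z\in(0,1)$, summing first over $k$ gives
\begin{equation}
\sum_{k\geq0}z^k\Tr\{X_k\}
=\lambda^n\sum_{\bj}\frac{\eta^{|\bj|}}{(1-z\lambda)^{|\bj|+1}}
=\frac{1}{1-z\lambda}\left(\frac{1-z\lambda}{1-z}\right)^n.
\end{equation}
Take $z=N/(N+\eta)$, for which $(1-z\lambda)/(1-z)=N+1$. Since $1-z\lambda\geq\eta$,
we obtain
\begin{equation}
w\leq\eta^{-1}\lambda^n(N+1)^nz^{-m}\leq\eta^{-1}\,2^{-nR_{\sep}(\eta,N)}.
\end{equation}
By \eqref{eq:thermal-fid}, every positive rate below $R_{\sep}(\eta,N)$ is achieved
with fidelity tending to one. Letting $N$ decrease to $N_B$ proves the lower bound.
Equation~\eqref{eq:gap} follows by subtraction and from $\ln(1+x)\leq x$.
\end{proof}

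\section{Conclusion}
\label{sec:concl}

We have determined the non-asymptotic private and quantum rates of the pure-loss
and quantum-limited amplifier channels, for unconstrained energy and assistance by
separable channels, up to an exponentially small remainder. The optimal value of the
constant in \eqref{eq:WTB} is $-\log(1-\varepsilon)$ in this setting. For weak
thermal noise, we have shown that the relative entropy of entanglement bound is
correct under the same assistance through first order in $N_B$.

The main open question is whether LOCC attains the same constant. A negative answer
would require a converse that distinguishes LOCC from separable channels. We also do
not know whether Theorem~\ref{thm:strict} holds for secret key, since its
Schmidt-rank argument does not apply in the presence of shields. For thermal
channels, it would be interesting to remove the restriction \eqref{eq:weak} and to
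decide whether a gap of order $N_B^2$ is necessary.

\appendix

\section{Separability of the photon-number threshold}
\label{app:threshold}

This appendix proves Lemma~\ref{lem:threshold}. The idea is to replace the sharp
threshold by a separable test, and to absorb the difference into a small multiple of
the identity.

\paragraph{Boxes.}
A \emph{box} is a Cartesian product of $n$ sets, each of which is a single
non-negative integer or a half-line $\{s_i,s_i+1,\ldots\}$ with $s_i\geq0$. We claim
that a box $\mathcal{B}$ with $p$ singleton factors satisfies
\begin{equation}
[1_{\mathcal{B}}]+\lambda^p\prod_i(1+s_i)\,I\in\Sep,
\label{eq:box}
\end{equation}
where the product is over the half-lines. Let $S\equiv\bigotimes_i[1_{m_i\geq s_i}]$
act on the corresponding pairs. Parts (i) and (ii) of Lemma~\ref{lem:sep} give
$[1_{\mathcal{B}}]+\lambda^p\,I\otimes S\in\Sep$. For each half-line, they also show
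that
\begin{equation}
(1+s_i)I=[1_{m_i\geq s_i}]+\big([1_{m_i<s_i}]+s_iI\big)
\end{equation}
is a sum of two elements of $\Sep$. Expanding the tensor product of these identities
gives $\prod_i(1+s_i)I-S\in\Sep$, and \eqref{eq:box} follows.

\paragraph{A separable test.}
Divide the pairs into $r\equiv n/\ell$ blocks of length $\ell$, and put
$\mu\equiv\lambda^\ell$. On one block, the operators
\begin{equation}
O_0\equiv\frac{W_\ell+\mu I}{1+\mu},\qquad O_1\equiv\frac{I-W_\ell}{1+\mu}
\end{equation}
sum to $I$, and they lie in $\Sep$ by parts (ii) and (iii) of Lemma~\ref{lem:sep}.
Let
\begin{equation}
P\equiv\sum_{o\in\{0,1\}^r:\ |o|\leq m}O_{o_1}\otimes\cdots\otimes O_{o_r}.
\end{equation}
Then $I-P\in\Sep$. Call a block \emph{occupied} if $\bmm$ is non-zero on it, and let
$j(\bmm)$ be the number of occupied blocks. We have $P=[h(j(\bmm))]$, where $h(j)$ is
the probability of at most $m$ successes in $j$ independent trials with success
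probability $1/(1+\mu)$. With $D\equiv\binom{n+m}{m}$,
\begin{equation}
h(j)\leq\sum_{i\leq m}\binom{j}{i}\mu^{j-i}\leq D\,\mu^{j-m}.
\label{eq:h}
\end{equation}
If $|\bmm|\leq m$, then $j(\bmm)\leq m$ and so $h(j(\bmm))=1$. Therefore
\begin{equation}
P-[1_{|\bmm|\leq m}]=\sum_{J\subseteq\{1,\ldots,r\}}h(|J|)\,[1_{\mathcal{E}_J}],
\label{eq:excess}
\end{equation}
where $\mathcal{E}_J$ is the set of $\bmm$ with $|\bmm|>m$ whose set of occupied
blocks is $J$.

\paragraph{Absorbing the difference.}
Classify the vectors with $|\bmm|>m$ by the first position at which the partial sum
exceeds $m$, and by the entries before that position. This partitions them into at
most $nD$ boxes. Each has exactly one half-line with $s_i>0$, and for it$s_i\leq m+1$.

Next let $j=|J|$. Classify the vectors whose set of occupied blocks is $J$ by the
first non-zero position in each such block. This partitions them into $\ell^j$ boxes.
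Each has at least $\ell(r-j)$ singleton factors and exactly $j$ half-lines with
$s_i>0$, all with $s_i=1$.

Intersecting the two partitions divides $\mathcal{E}_J$ into at most $nD\ell^j$
boxes. For each of these, the coefficient of $I$ in \eqref{eq:box} is at most
$\mu^{r-j}2^j(m+2)$. By \eqref{eq:h} and \eqref{eq:excess}, we conclude that
$P-[1_{|\bmm|\leq m}]+\beta_nI\in\Sep$, where
\begin{align}
\beta_n&\equiv\sum_{j=0}^r\binom rj\,D\mu^{j-m}\cdot nD\ell^j\cdot\mu^{r-j}2^j(m+2)\\
&=n(m+2)\,D^2\mu^{-m}\big[(2\ell+1)\mu\big]^r.
\end{align}
Now $D\leq2^{ng(m/n)}\leq2^{ng(N)}$, $\mu^{-m}\leq\lambda^{-\ell Nn}$, and
$[(2\ell+1)\mu]^r\leq2^{-n/\ell}$. Condition \eqref{eq:weak} thus implies that
$\beta_n\rightarrow0$. Adding $I-P\in\Sep$ completes the proof.\ \rule{0.5em}{0.5em}

\end{document}
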